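# Learning Partial Ancestral Graphs with Bounded Markov Blankets: Θ(n(d + log n)) Independence Tests at Dependence Span d

Claude

*Autonomous unpublished manuscript*

## Abstract

When Markov blankets have bounded size, the MBCS* algorithm of Pellet and Elisseeff learns a causal structure with latent variables from $O(n^2)$ conditional-independence tests. Later guarantees retain the quadratic term. We show that this cost is governed by the *dependence span* $d\le n$. For a connected network, $d$ is one plus the diameter of the graph of marginal dependences; in general it is summed over components.

Assuming faithfulness and exact tests, we give a deterministic algorithm that recovers the complete partial ancestral graph with $O(n(d+b\log n+b2^b))$ tests, where $b$ bounds the blanket size. Latent causes and selection bias are both allowed, each test concerns two single variables, and neither $b$ nor $d$ is given. For $4\le b<n$ and $2\le d\le n$ we prove a matching worst-case lower bound, even for randomized algorithms and connected networks. For fixed $b$, every connected network of logarithmic diameter is thus learned with $O(n\log n)$ tests, however many sources and sinks it has.

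**Keywords:** Ancestral Graphs, Markov Blankets, Query Complexity.

## 1 Introduction: Problem Statement & Earlier Work

Observational data reveal causal structure through conditional independences. If some common causes are unmeasured, or the sample is selected, the independences among the $n$ observed variables are described by a maximal ancestral graph, or MAG (Richardson and Spirtes, 2002). They determine this graph only up to Markov equivalence. The learner's target is therefore the partial ancestral graph (PAG), which records the adjacencies and edge marks shared by the whole equivalence class.

We make two assumptions throughout. The distribution is Markov and faithful to a MAG, and an oracle correctly decides whether two variables are independent given a set of others. The cost of an algorithm is its number of oracle calls.

FCI (Spirtes et al., 1995) can need exponentially many tests. FCI+ (Claassen et al., 2013) needs $O(n^{2(k+2)})$ at maximum degree $k$. MBCS* (Pellet and Elisseeff, 2008a) first learns the Markov blankets and needs $O(n^2)$ tests when they have bounded size. L-MARVEL (Akbari et al., 2021) achieves $O(n^2+n\Delta^22^\Delta)$, where $\Delta$ bounds the total number of parents, undirected neighbors, district members and district parents of a node. The same paper proves a worst-case lower bound of $\Omega(n^2+n\Delta2^\Delta)$. Without latent variables, Franquesa Monés et al. (2026) obtain a bound exponential in the largest undirected clique of the essential graph.

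Subquadratic bounds are known in more restricted settings. Bounded-degree trees can be learned from separator queries (Jagadish and Sen, 2013; Afshar and Goodrich, 2022). Connected undirected Gaussian models of bounded degree and treewidth can be learned from covariance queries (Lugosi et al., 2021). These results concern undirected separation, where conditioning never creates a dependence. We know of no published subquadratic guarantee for learning PAGs.

This paper replaces the term $n^2$ in the guarantee of MBCS* by $n(d+\log n)$, for fixed blanket size, and proves that the new bound is optimal. Section 2 defines the span $d$. Section 3 isolates the quadratic step of MBCS*. Section 4 presents our algorithm, RIPPLE*, and Section 5 gives the lower bound. Section 6 concludes. The proofs are in the supplemental material after the references.

**Notation** Capitals denote nodes, boldface denotes sets, and $\mathcal G_{\mathbf A}$ is the subgraph of $\mathcal G$ induced by $\mathbf A$. We write $(X\perp Y\mid\mathbf S)$ for independence of $X$ and $Y$ given $\mathbf S\setminus\{X,Y\}$: the tested variables are always dropped from the conditioning set.

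## 2 Ancestral Graphs & the Dependence Span

An ancestral graph has edges of the kinds $\to$, $\leftrightarrow$ and $-$. Each end of an edge is a *tail* or an *arrowhead*. No edge has an arrowhead at an ancestor of its other endpoint, and no node on an undirected edge has an arrowhead. Undirected edges model selection bias.

An inner node of a path is a *collider* if both of its path edges have an arrowhead at it, and a *noncollider* otherwise. On a walk, where nodes may repeat, these terms refer to occurrences. A path is *$m$-connecting* given $\mathbf S$ if no noncollider is in $\mathbf S$ and every collider is an ancestor of $\mathbf S$. By our assumptions, dependence is equivalent to the existence of such a path. The graph is *maximal* if every nonadjacent pair is independent given some set. From now on, $\mathcal G$ is the true MAG over $\mathbf V$.

An *anterior path* from $X$ is a path on which every edge has a tail at the end nearer to $X$. We call $X$ *anterior* to every node reached in this way, itself included. The set of nodes anterior to $\mathbf S$ is $\mathbf{Ant}(\mathbf S)$. A *sink* is a node at which no edge has a tail.

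**Definition 2.1 (Moral graph)** *The undirected graph $\mathcal G^m$ joins two nodes if $\mathcal G$ has a collider path between them, that is, a path whose inner nodes are all colliders. The Markov blanket $\mathbf{Mb}(X)$ is the neighborhood of $X$ in $\mathcal G^m$. We let $b\ge1$ be an upper bound on all blanket sizes.*

**Property 2.2 (Richardson and Spirtes, 2002, Theorem 3.18)** *Let $X,Y\notin\mathbf S$ and $\mathbf A=\mathbf{Ant}(\mathbf S\cup\{X,Y\})$. Then $(X\perp Y\mid\mathbf S)$ if and only if $\mathbf S$ separates $X$ from $Y$ in $(\mathcal G_{\mathbf A})^m$.*

In particular, $Y\in\mathbf{Mb}(X)$ exactly when $(X\not\perp Y\mid\mathbf V)$. This is the total-conditioning test of Pellet and Elisseeff (2008b).

**Definition 2.3 (Dependence span)** *The dependence graph joins $X$ and $Y$ when $(X\not\perp Y\mid\emptyset)$. The span of $\mathcal G$ is*
$$d=\sum_{\mathbf C}\bigl(1+\operatorname{diam}\mathbf C\bigr),$$
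*where $\mathbf C$ ranges over the connected components of the dependence graph.*

The dependence graph has the same components as $\mathcal G$, but one step in it covers a collider-free path of any length. A directed chain has span 2. The graph $X\to Y\leftrightarrow Z\leftarrow W$ has span 4. A zigzag $X_1\to X_2\leftarrow X_3\to\cdots$ has span about $n/2$.

**Property 2.4** *The span is at most $n$, at most twice the number of parentless nodes, and at most three times the number of childless nodes. If $\mathcal G$ is connected, the span is at most one plus the diameter of its skeleton. (Proof in Appendix A.)*

The span can be far smaller than the numbers of parentless and childless nodes. A bounded-degree bipartite expander with equal sides, directed from one side to the other, has $n/2$ nodes of each kind and span $O(\log n)$.

## 3 Learning PAGs with the MBCS* Algorithm

MBCS* builds $\mathcal G^m$, removes the moral edges that are absent from $\mathcal G$, and orients the rest. Its last two steps are local. We use them in the following form, with the complete orientation rules of Zhang (2008).

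**Lemma 3.1** *Given $\mathcal G^m$, the complete PAG can be found with $O(nb2^b)$ tests. (Proof in Appendix A.)*

The quadratic cost comes from the first step. There, the Grow-Shrink method of Margaritis and Thrun (1999) tries every variable as a possible member of every blanket.

To avoid this, one test must examine many possible edges at once. We do so by leaving a large connected set of nodes out of the conditioning set. The difficulty is to choose this set before the graph is known: conditioning on a noncollider blocks a path, and so can failing to condition on a collider.

## 4 Structure Learning with the RIPPLE* Algorithm

RIPPLE* explores each component from an arbitrary node. In each round it advances by one step of the dependence graph. Each round costs $O(n)$ tests, and all other tests are charged to individual nodes and edges.

**Theorem 4.1** *Let the oracle be faithful to a MAG with $n$ nodes, blankets of size at most $b$, and span $d$. Without being given $b$ or $d$, the deterministic algorithm RIPPLE\* returns the complete PAG after*
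$$O\bigl(n(d+b\log n+b2^b)\bigr)$$
*tests. (Proof in Appendix D.)*

The algorithm maintains a subgraph $\mathcal H$ of $\mathcal G^m$ and a set $\mathbf N$ of *marked* nodes, none of which is a sink. Initially $\mathcal H$ has no edges and $\mathbf N$ is empty. Both only grow. We write $\mathbf Z_X$ for the current neighborhood of $X$ in $\mathcal H$.

### 4.1 Two Subroutines: Marking Nodes and Finding Edges

Our first tool is a weak form of the familiar rule that members of a minimal separating set are anterior to the separated pair (see Claassen et al., 2013, Lemma 2).

**Lemma 4.2** *If $(X\not\perp Y\mid\mathbf S)$ and $(X\perp Y\mid\mathbf S\cup\{W\})$, then $W$ is not a sink. (Proof in Appendix A.)*

The subroutine CLEAR$(X,Y,\mathbf S,\mathbf D)$ requires $(X\not\perp Y\mid\mathbf S)$. It repeats the following while $(X\perp Y\mid\mathbf S\cup(\mathbf D\setminus\mathbf N))$:

1. Form a chain of sets from $\mathbf S$ to $\mathbf S\cup(\mathbf D\setminus\mathbf N)$, adding one node at a time.
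2. By binary search, find a step of the chain at which dependence turns into independence.
3. Mark the node added at that step.

The search needs no monotonicity, because it keeps a dependent lower end and an independent upper end. Each repetition marks a new node outside $\mathbf S$. On return,
$$(X\not\perp Y\mid\mathbf S\cup(\mathbf D\setminus\mathbf N)).\tag{1}$$
A call costs one test, plus $O(\log n)$ for each node that it marks.

On marked nodes, the oracle behaves like an undirected connectivity oracle.

**Lemma 4.3** *If $\mathbf W$ contains no sink, then $(X\not\perp Y\mid\mathbf V\setminus\mathbf W)$ if and only if $\mathcal G^m$ has a path from $X$ to $Y$ with all inner nodes in $\mathbf W$. (Proof in Appendix A.)*

**Lemma 4.4** *There is a subroutine* JOIN$(X,Y,\mathbf S)$ *with the following property. Suppose that $X,Y\notin\mathbf S$, $\mathbf Z_X\subseteq\mathbf S$ and $(X\not\perp Y\mid\mathbf S)$. Then it adds edges of $\mathcal G^m$ to $\mathcal H$, including a new edge at $X$. It uses $O(\log n)$ tests for each edge added or node marked. (Proof in Appendix B.)*

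All calls to JOIN together therefore cost $O(nb\log n)$ tests.

### 4.2 Step 1: Exploring a Component

Fix a starting node $R$. A *candidate* for $U$ is a node outside $\mathbf Z_U\cup\{U\}$ that equals $R$ or is adjacent in $\mathcal H$ to a member of $\mathbf Z_U$. At most $b^2+1$ nodes are ever candidates for $U$. Test results are stored, so no test is repeated.

---

**Algorithm 1** EXPLORE$(R)$

Set $\mathbf D_{-1}=\mathbf D_0=\mathbf K_0=\emptyset$. For $t=1,2,\dots$, put $\mathbf K=\mathbf K_{t-1}$ and do the following.

1. *Reach.* Set $\mathbf D_t=\mathbf D_{t-1}\cup\{R\}\cup\{X\ne R:(X\not\perp R\mid\mathbf K)\}$.
2. *Grow.* While some $U\in\mathbf D_t\setminus\mathbf D_{t-2}$ has a candidate $A$ with $(U\not\perp A\mid\mathbf K\cup\mathbf Z_U)$, call JOIN$(U,A,(\mathbf K\cup\mathbf Z_U)\setminus\{U,A\})$.
3. If $\mathbf D_t=\mathbf D_{t-1}$, return $\mathbf D_t$.
4. *Mark.* For each $U\in\mathbf D_t\setminus\mathbf D_{t-1}$ and each $A$ that is in $\mathbf Z_U$ or is a candidate for $U$:
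   - Look for $\mathbf W\subseteq\mathbf Z_U\setminus\{A\}$ with $(U\perp A\mid\mathbf K\cup\mathbf W)$. For a candidate, take $\mathbf W=\mathbf Z_U$. Otherwise try all subsets.
   - If one is found, delete single elements from $\mathbf W$ while preserving the independence, until no deletion is possible. Mark the remaining elements.
5. *Clear.* For each $X\in\mathbf D_t\setminus\{R\}$, call CLEAR$(X,R,\mathbf D_{t-1}\setminus\mathbf N,\mathbf D_t)$.
6. Set $\mathbf K_t=\mathbf D_t\setminus\mathbf N$.

---

By Lemma 4.2, *Mark* never marks a sink. The algorithm does not identify the sinks exactly, so $\mathbf K_t$ may contain other nodes. We must show that these do not obstruct the next round.

**Definition 4.5 ($t$-walk)** *A $t$-walk is a walk in $\mathcal G$ that starts at $R$, has no noncollider in $\mathbf K_t$, and has all its colliders in $\mathbf{Ant}(\mathbf D_t)$. Length zero is allowed.*

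**Property 4.6** *After Grow in round $t$:*

*(a) every edge of $\mathcal G$ with a tail in $\mathbf D_t$ or an endpoint in $\mathbf D_{t-1}$ belongs to $\mathcal H$ and has both endpoints in $\mathbf D_t$.*

*If the round is completed, then also:*

*(b) every node of $\mathbf D_t$ is the end of a $t$-walk;*

*(c) for every edge of $\mathcal G$ between a node $U\in\mathbf D_t$ and a node $Y$, either the edge belongs to $\mathcal H$ and $Y\in\mathbf D_t$, or some $t$-walk ends with the step from $U$ to $Y$.*

*(Proof in Appendix C.)*

Part (c) is the key statement: the single conditioning set $\mathbf K_t$ opens a route from $R$ through every edge that leaves the explored region.

### 4.3 Step 2: Completing the Moral Graph and the PAG

---

**Algorithm 2** RIPPLE*

1. While some node $R$ lies outside all sets returned so far, call EXPLORE$(R)$.
2. While some pair $X,Y$ at distance two in $\mathcal H$ satisfies $(X\not\perp Y\mid\mathbf V)$, add the edge $X-Y$ to $\mathcal H$.
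3. Apply Lemma 3.1 to $\mathcal H$ and return the PAG.

---

After line 1, $\mathcal H$ contains the skeleton of $\mathcal G$. After line 2, it equals $\mathcal G^m$.

## 5 Evaluation: Matching Lower Bounds

Each of the three terms in Theorem 4.1 is necessary.

**Theorem 5.1** *There is an absolute constant $c>0$ such that the following holds for $4\le b<n$ and $2\le d\le n$. Consider the connected MAGs with $n$ nodes, blankets of size at most $b$, and span at most $d$. An algorithm that returns the correct PAG with probability at least $2/3$ on each of them makes, on one of them, at least*
$$c\,n(d+b\log n+b2^b)$$
*tests in expectation. (Proof in Appendix E.)*

The proof uses undirected edges only to obtain the factor $b$ in the middle term. The bound $\Omega(n(d+\log n+b2^b))$ already holds for connected DAGs.

Table 1 combines Theorem 4.1 with Property 2.4.

*Table 1: Guaranteed number of tests for fixed blanket size.*

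| Networks | MBCS*, L-MARVEL | RIPPLE* |
|---|---|---|
| Span $d$ | $O(n^2)$ | $O(n(d+\log n))$ |
| Connected skeleton of diameter $O(\log n)$, such as an expander | $O(n^2)$ | $O(n\log n)$ |
| Skeleton a square grid | $O(n^2)$ | $O(n^{3/2})$ |
| At most $k$ childless nodes, or at most $k$ parentless nodes | $O(n^2)$ | $O(n(k+\log n))$ |

When blankets are large and $\Delta$ is small, the bound of L-MARVEL can be better than ours. However, $b$ cannot be replaced by $\Delta$ in Theorem 4.1. Take a star directed away from its center, and possibly add one directed edge between two leaves. These graphs have span 2 and bounded $\Delta$. Only a test between those two leaves notices the extra edge, so $\Omega(n^2)$ tests are needed.

## 6 Conclusion

For any fixed blanket bound $b\ge4$, the worst-case number of tests needed to learn a PAG of span at most $d$, with $2\le d\le n$, is $\Theta(n(d+\log n))$. The quadratic guarantee of MBCS* corresponds to the extreme case $d=\Theta(n)$.

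These results count calls to an exact oracle. The conditioning sets can contain up to $n-2$ variables, as in total conditioning, and we make no claim about finite samples or subquadratic running time. We leave open how much of the gain survives a limit on the size of conditioning sets.

# Supplemental Material

## A Basic Facts

No arrowhead meets an undirected edge, and there is no directed cycle. Two facts follow.

**(F1)** If a node has an arrowhead, then every anterior path from it is directed, and it is an ancestor of a sink.

**(F2)** If an edge of a walk has a tail at $X$, then $X$ is anterior to the next collider in the direction of that edge, or to the end of the walk if there is none. Hence every node of a walk is anterior to a collider or an endpoint.

**Lemma A.1** *Suppose that a walk between $X\ne Y$ has no noncollider in $\mathbf S$ and has all its colliders in $\mathbf A=\mathbf{Ant}(\mathbf S\cup\{X,Y\})$. Then $(X\not\perp Y\mid\mathbf S)$.*

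*Proof.* By (F2), the walk lies in $\mathbf A$. Cut it at its noncolliders. A piece with distinct ends contains a collider path between them: trim it so that its ends occur only once, then delete closed subwalks. A repeated inner node keeps an arrowhead on both sides. Thus $X$ and $Y$ are connected in $(\mathcal G_{\mathbf A})^m$ through nodes outside $\mathbf S$, and Property 2.2 applies. ∎

**Proof of Property 2.4.** The first bound is immediate. The last holds because adjacent nodes are marginally dependent.

For the other two, take in each component a shortest path of the dependence graph that realizes its diameter. These paths have $d$ nodes in total. Nodes at distance at least two have no common ancestor, so every second node has its own parentless ancestor. Nodes at distance at least three have no common descendant, so every third node has its own childless descendant. ∎

**Proof of Lemma 3.1.** We use the D-SEP argument of Spirtes et al. (1995). Let $X,Y$ be nonadjacent in $\mathcal G$, and let $\mathbf A=\mathbf{Ant}(\{X,Y\})$. By maximality and Property 2.2, they are nonadjacent in $(\mathcal G_{\mathbf A})^m$. By Property 2.2 again, they are independent given the neighborhood of $X$ in that graph, which is a subset of $\mathbf{Mb}(X)$.

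For each of the at most $nb/2$ moral edges $X-Y$, try all subsets of $\mathbf{Mb}(X)\setminus\{Y\}$. Every other pair is independent given all remaining nodes. This yields the skeleton and a separating set for each nonadjacent pair. From these data, rules R0–R10 of Zhang (2008) produce exactly the invariant edge marks, with no further tests. ∎

**Proof of Lemma 4.2.** Some path is $m$-connecting given $\mathbf S$ but not given $\mathbf S\cup\{W\}$. Then $W$ is a noncollider on it, so an edge has a tail at $W$. ∎

**Proof of Lemma 4.3.** Dependence gives the required path by Property 2.2, since $(\mathcal G_{\mathbf A})^m$ is a subgraph of $\mathcal G^m$.

Conversely, replace each edge of such a path by a collider path of $\mathcal G$. The resulting walk has all its noncolliders in $\mathbf W$. By (F1), each collider is an ancestor of a sink, and all sinks lie in $\mathbf V\setminus\mathbf W$. Lemma A.1 gives the dependence. ∎

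## B Proof of Lemma 4.4

JOIN first calls CLEAR$(X,Y,\mathbf S,\mathbf V)$ and then puts $\mathbf W=\mathbf N\setminus(\mathbf S\cup\{X,Y\})$. By (1) and Lemma 4.3, $X$ and $Y$ are connected in $\mathcal G^m$ through $\mathbf W$.

Call the components of $\mathcal H_{\mathbf W\cup\{X,Y\}}$ *pieces*. Since $\mathbf Z_X\subseteq\mathbf S$, the set $\{X\}$ is a piece. Two disjoint sets *touch* if an edge of $\mathcal G^m$ joins them. An edge between different pieces is not yet in $\mathcal H$.

*Selecting pieces.* Consider families of pieces other than those of $X$ and $Y$. Such a family is *sufficient* if, together with those two pieces, it connects $X$ to $Y$ in $\mathcal G^m$. Sufficiency is monotone, and one test decides it by Lemma 4.3.

We find a minimal sufficient family $\mathcal F$ by standard adaptive group testing. Start with $\mathcal F=\emptyset$ and a list of all eligible pieces. While $\mathcal F$ is insufficient, find by binary search the shortest prefix of the list that makes it sufficient. Move the last piece of that prefix into $\mathcal F$, and keep only the earlier pieces in the list.

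The result is minimal: without any one of its members, it is contained in a family found to be insufficient when that member was chosen. If $j=|\mathcal F|$, the cost is $O((j+1)\log n)$.

*Ordering them.* Take a shortest chain of touching pieces from $\{X\}$ through $\mathcal F$ to the piece of $Y$. By minimality it uses all of $\mathcal F$, and only consecutive pieces touch. Thus, for $\mathbf B,\mathbf B'\in\mathcal F$, the piece $\mathbf B$ comes first exactly when $X$ is connected to $\mathbf B$ through the pieces of $\mathcal F\setminus\{\mathbf B'\}$. One test decides this, so sorting costs $O(j\log n)$.

*Finding the edges.* List each piece so that every prefix is connected in $\mathcal H$, starting with $X$ or $Y$ if the piece contains it. All later nodes of a list are marked. By Lemma 4.3, one test between the first nodes of two lists decides whether two given prefixes touch.

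For consecutive pieces $\mathbf B,\mathbf B'$, find the shortest prefix of $\mathbf B$ that touches $\mathbf B'$. Then find the shortest prefix of $\mathbf B'$ that touches that prefix. The last nodes of the two prefixes are adjacent in $\mathcal G^m$, and we add this edge to $\mathcal H$.

In total, $j+1$ new edges are added, the first of them at $X$. The cost is $O((j+1)\log n)$, plus $O(\log n)$ for each node marked by CLEAR. ∎

## C Proof of Property 4.6

We use induction on $t$. All three statements are vacuous for $t=0$. Assume them for $t-1$, and write $\mathbf K=\mathbf K_{t-1}$. The graph $\mathcal H$ and the sets $\mathbf Z_U$ are taken after *Grow* in round $t$. They do not change during the rest of the round.

**Claim C.1** *At any time, every collider of a $(t-1)$-walk is an ancestor of $\mathbf D_{t-1}\setminus\mathbf N$, and in particular of $\mathbf K$. The ends of $(t-1)$-walks are exactly the nodes of $\mathbf D_t$.*

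*Proof.* By (F1), such a collider is an ancestor of a node of $\mathbf D_{t-1}$ that has an arrowhead. That node is an ancestor of a sink, which lies in $\mathbf D_{t-1}$ by (a) for $t-1$. Sinks are never marked, which proves the first statement.

Lemma A.1 now shows that the end of every $(t-1)$-walk is in $\mathbf D_t$. Conversely, $R$ ends the trivial walk, and the nodes of $\mathbf D_{t-1}$ are covered by (b) for $t-1$. Every other node of $\mathbf D_t$ has an $m$-connecting path from $R$ given $\mathbf K$, and this path is a $(t-1)$-walk. ∎

**Claim C.2** *Let $U\in\mathbf D_t\setminus\mathbf D_{t-2}$ and $Q\ne U$. Let $\alpha$ be a walk of $\mathcal G$ from a node of $\mathbf Z_U\cup\{U,R\}$ to $Q$, with all its edges in $\mathcal H$. Let $\beta$ be a walk of $\mathcal G$ from $Q$ to $U$ with no noncollider in $\mathbf Z_U$. Suppose that the concatenation $\alpha\beta$ has no noncollider in $\mathbf K$ and has all its colliders in $\mathbf{Ant}(\mathbf K\cup\mathbf Z_U)$. Then $Q\in\mathbf Z_U$.*

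*Proof.* Suppose not. Take the longest final segment of $\alpha$ that avoids $\mathbf Z_U\cup\{U\}$, and let $A$ be its first node.

If this segment is all of $\alpha$, then $A=R$. Otherwise the predecessor of $A$ lies in $\mathbf Z_U\cup\{U\}$ and is adjacent to $A$ in $\mathcal H$. It is not $U$, because $A\notin\mathbf Z_U$. In both cases $A$ is a candidate for $U$.

Lemma A.1, applied to this segment followed by $\beta$, gives $(U\not\perp A\mid\mathbf K\cup\mathbf Z_U)$. Then *Grow* would not have stopped. ∎

**Claim C.3** *Every edge of a $(t-1)$-walk belongs to $\mathcal H$.*

*Proof.* We use induction on the length of the walk. Let its last step go from $Q$ to $U$. By Claim C.1, $U\in\mathbf D_t$. If $U\in\mathbf D_{t-2}$, use (a) for $t-1$. Otherwise apply Claim C.2, with $\beta$ the last step and $\alpha$ the rest of the walk. ∎

**Proof of (a).** Edges with an endpoint in $\mathbf D_{t-1}$ are covered by (c) for $t-1$, together with Claims C.1 and C.3. Now take an edge with a tail at $U\in\mathbf D_t\setminus\mathbf D_{t-1}$. Since $U\notin\mathbf K$, appending this edge to a $(t-1)$-walk that ends at $U$ gives another $(t-1)$-walk. The same two claims apply. ∎

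**Proof of (b).** Let $X\in\mathbf D_t\setminus\{R\}$. When CLEAR is called for $X$, we have $\mathbf D_{t-1}\setminus\mathbf N\subseteq\mathbf K$. Claim C.1 and Lemma A.1 therefore give its precondition $(X\not\perp R\mid\mathbf D_{t-1}\setminus\mathbf N)$.

The call marks no node of its third argument, so (1) reads $(X\not\perp R\mid\mathbf D_t\setminus\mathbf N)$. Since $\mathbf N$ only grows, this conditioning set lies between $\mathbf K_t$ and $\mathbf D_t$. A corresponding $m$-connecting path is thus a $t$-walk. ∎

The next claim is the reason for the *Mark* step.

**Claim C.4** *If $U\in\mathbf D_t$ is not anterior to $\mathbf D_{t-1}\cup\{R\}$, then some $t$-walk ends with an arrowhead at $U$.*

*Proof.* The node $U$ was added by *Reach* in round $t$. So there is an $m$-connecting path $\pi=\langle X_0=R,\dots,X_k=U\rangle$ given $\mathbf K$. Its nodes are in $\mathbf D_t$ and its edges are in $\mathcal H$, by Claims C.1 and C.3.

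The node $U$ is anterior neither to $R$ nor to a collider of $\pi$. By (F2), $\pi$ has an arrowhead at $U$.

Moreover, $U$ is not anterior to any $X_i$ with $i<k$. Indeed, by (F2), $X_i$ is anterior to $R$, to a collider of $\pi$, or to $U$. The first two cases would contradict the hypothesis. The third would give a directed cycle, by (F1).

*Choosing a relay node.* For $i<k$, call $X_i$ *separable* if $(U\perp X_i\mid\mathbf K\cup\mathbf W)$ for some $\mathbf W\subseteq\mathbf Z_U$. The node $X_{k-1}$ is in $\mathbf Z_U$ and is not separable. If $X_{i+1}\in\mathbf Z_U$, then $X_i$ is in $\mathbf Z_U$ or is a candidate. Candidates are separable, because *Grow* has stopped.

Hence, if no $X_i$ is separable, they all lie in $\mathbf Z_U$. In this case put $P=R$.

Otherwise let $j$ be the largest index of a separable node. Then $X_{j+1},\dots,X_{k-1}$ lie in $\mathbf Z_U$, and $X_j$ is in $\mathbf Z_U$ or is a candidate. So *Mark* finds and marks a set $\mathbf W$ with $(U\perp X_j\mid\mathbf K\cup\mathbf W)$. By Lemma A.1, $\mathbf W$ contains an inner node of $\langle X_j,\dots,X_k\rangle$. Let $P$ be this node.

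In both cases, $P\in\mathbf Z_U\cap\mathbf D_t$, the node $P$ is not separable, and $U$ is not anterior to $P$. Also, $P$ equals $R$ or is marked.

*A path from the relay.* Let $\mathbf A=\mathbf{Ant}(\mathbf K\cup\{U,P\})$. Since $P$ is not separable, there is an $m$-connecting path $\sigma$ from $P$ to $U$ given $\mathbf K\cup(\mathbf Z_U\cap\mathbf A)$. By (F2), $\sigma$ lies in $\mathbf A\subseteq\mathbf{Ant}(\mathbf D_t)$. Its noncolliders therefore avoid all of $\mathbf K\cup\mathbf Z_U$.

The path $\sigma$ has an arrowhead at $U$. Otherwise, by (F1), $U$ would have a child in $\mathbf A$. Then $U$ would be anterior to $\mathbf K$ or to $P$, or would lie on a directed cycle.

*No noncollider of $\sigma$ is in $\mathbf D_t$.* Suppose that $Q$ is one, and let $\beta$ be the part of $\sigma$ from $Q$ to $U$. We choose $\alpha$ as follows.

- If $Q$ is anterior to $\mathbf K$, let $\alpha$ be a $(t-1)$-walk ending at $Q$. By Claims C.1 and C.3, such a walk exists, its colliders are anterior to $\mathbf K$, and its edges are in $\mathcal H$. Since $Q\in\mathbf{Ant}(\mathbf K)\setminus\mathbf K$, it may be a collider or a noncollider of $\alpha\beta$.
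- Otherwise $Q$ has an anterior path to $U$ or $P$, and this path avoids $\mathbf K$. Its edges are in $\mathcal H$, by repeated use of (a). Let $\alpha$ be its reverse. Then $Q$ and all inner nodes of $\alpha$ are noncolliders of $\alpha\beta$.

In both cases Claim C.2 gives $Q\in\mathbf Z_U$, a contradiction.

If $P=R$, then $\sigma$ is the required $t$-walk. Otherwise, precede $\sigma$ by a $t$-walk to $P$, which exists by (b). As $P\in\mathbf D_t\cap\mathbf N$, it is allowed both as a collider and as a noncollider. ∎

**Proof of (c).** By (a), we may assume that $U\notin\mathbf D_{t-1}$ and that the edge has an arrowhead at $U$. If $U=R$, the edge itself is a $(t-1)$-walk, and Claims C.1 and C.3 give the first alternative. So let $U\ne R$.

Suppose that $U$ is not anterior to $\mathbf D_{t-1}\cup\{R\}$. Append the edge to the walk of Claim C.4. This makes $U\in\mathbf D_t$ a collider, so the result is a $t$-walk.

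Suppose instead that $U$ is anterior to $\mathbf D_{t-1}\cup\{R\}$. We construct a $(t-1)$-walk that ends with a tail at $U$.

- If $t=1$, reverse an anterior path from $U$ to $R$.
- If $t>1$, then $R\in\mathbf D_{t-1}$. Follow an anterior path from $U$ until it first enters $\mathbf D_{t-1}$, by a step from $X'$ to $X$. By (c) for $t-1$, some $(t-1)$-walk ends with the step from $X$ to $X'$. Continue it backward along the anterior path. All new inner nodes are noncolliders outside $\mathbf D_{t-1}$.

Since $U\notin\mathbf K$, appending the given edge yields a $(t-1)$-walk. Claims C.1 and C.3 give the first alternative. This completes the induction. ∎

## D Proof of Theorem 4.1

*Progress.* The set $\mathbf D_1$ contains $R$ and its neighbors in the dependence graph. Suppose that round $t$ is completed and that $X\notin\mathbf D_t$ is marginally dependent on a node of $\mathbf D_t$. Take a collider-free path from that node to $X$. Let $U$ be its last node in $\mathbf D_t$, and let $Y$ be the next node.

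By Property 4.6(c), some $t$-walk ends with the step from $U$ to $Y$. The rest of the path extends it to a $t$-walk ending at $X$. Claim C.1 then gives $X\in\mathbf D_{t+1}$.

Thus $\mathbf D_t$ contains all nodes within distance $t$ of $R$ in the dependence graph. It never leaves the component of $R$. A component of diameter $\delta$ takes at most $\delta+2$ rounds, so there are at most $2d$ rounds in total.

*Correctness.* When EXPLORE returns, $\mathbf D_t=\mathbf D_{t-1}$. By Property 4.6(a), no edge leaves this set, and all edges inside it are in $\mathcal H$. So after line 1 of Algorithm 2, $\mathcal H$ contains the skeleton.

Let $\langle X_0,\dots,X_k\rangle$ be a collider path with $k\ge2$. By induction on $k$, both $X_0-X_{k-1}$ and $X_{k-1}-X_k$ are in $\mathcal H$ when line 2 stops. Hence $X_0-X_k$ is too. Only moral edges are ever added, so $\mathcal H=\mathcal G^m$, and Lemma 3.1 gives the PAG.

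*Cost.*

- *Reach* and the first tests of the calls in *Clear* cost at most $2n$ per round, so $O(nd)$ in total.
- The remaining tests of CLEAR and JOIN cost $O(\log n)$ for each of at most $n$ marked nodes and $nb/2$ edges.
- A node $U$ takes part in *Grow* in at most two rounds. In each, $\mathbf Z_U$ takes at most $b+1$ values and there are at most $b^2+1$ candidates. The total is $O(nb^3)$.
- A node takes part in *Mark* once. It needs $O(b2^b)$ tests for the subset searches and $O(b^4)$ for the deletions.
- Lines 2 and 3 of Algorithm 2 cost $O(nb^2)$ and $O(nb2^b)$.

Since $b^4=O(b2^b)$, the sum is $O(n(d+b\log n+b2^b))$. ∎

## E Proof of Theorem 5.1

Let $T$ be the worst-case expected number of tests. It suffices to bound $T$ by each of the three terms separately. The bound in E.1 holds for all admissible $n$, so in E.2 and E.3 we may assume that $n$ is large.

We use the following observation twice. Fix a distribution on the inputs, stop the algorithm after $6T$ tests, and fix its random bits suitably. By Markov's inequality, this gives a deterministic algorithm that makes at most $6T$ tests and succeeds with probability at least $1/2$.

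### E.1 The term $nb2^b$

We hide one missing edge in a clique. This device is known from earlier lower bounds (see Akbari et al., 2021; Zhang et al., 2024), and we need a connected version of it.

Take $q=\lfloor n/(b-1)\rfloor$ disjoint complete DAGs on $b-2$ nodes each. Arrange the remaining nodes in a directed chain, and make its $i$-th node a parent of every node of the $i$-th clique. Call this graph $\mathcal G_0$.

To form an *alternative*, choose a clique $\mathbf Q$, a pair $X,Y\in\mathbf Q$, and a set $\mathbf W\subseteq\mathbf Q\setminus\{X,Y\}$. Reorder the clique as $\mathbf W$, then $X,Y$, then the rest, and delete the edge between $X$ and $Y$. All these graphs have blankets of size at most $b$. They have a single source, and hence span 2.

Two nodes that do not lie in a common clique are dependent exactly when the conditioning set avoids the chain nodes on the route between them. Adjacent nodes are always dependent. So only a test of $X$ and $Y$ can distinguish this alternative from $\mathcal G_0$. Its conditioning set must contain their common parents and none of their common children, and therefore meets $\mathbf Q$ exactly in $\mathbf W$.

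Each test thus distinguishes at most one alternative. For each alternative, a run on $\mathcal G_0$ must make a distinguishing test with probability at least $1/3$. Hence
$$T\ge\tfrac13\,q\binom{b-2}{2}2^{b-4}=\Omega(nb2^b).$$

### E.2 The term $nb\log n$

If $b>\log_2n$, the bound follows from E.1. Otherwise fix a Hamiltonian path and two disjoint sets of $h=\lfloor n/2\rfloor$ nodes. Take the union of the path with any $b-2$ perfect matchings between the two sets. The resulting undirected graph is a connected MAG with blankets of size at most $b$ and span 2.

Each graph arises from at most $b^{h(b-2)}$ choices of matchings. So there are at least $(h/(eb))^{h(b-2)}$ different skeletons. A binary decision tree of depth $6T$ must identify half of them, which gives $T=\Omega(nb\log n)$.

Within DAGs, the $n!/2$ skeletons of directed chains give $\Omega(n\log n)$ in the same way.

### E.3 The term $nd$

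By E.1, we may assume that $d$ exceeds a large absolute constant. Put
$$h=\lfloor d/4\rfloor,\qquad w=\lfloor n/(2h+1)\rfloor,\qquad L=2hw\ge n/3.$$

*The instances.* Form a directed chain of $n-L\ge w$ nodes, the *backbone*. To each of its first $w$ nodes $B$, attach a *leg*
$$B\to C_1\leftarrow P_1\to C_2\leftarrow P_2\to\cdots\to C_h\leftarrow P_h.$$
Call each pair $(C_i,P_i)$ a *block*. The backbone is known to the algorithm. The other $L$ variables, which we call *labels*, are assigned to the leg positions uniformly at random.

The graph is connected, and its blankets have size at most 4. The backbone nodes and the nodes $C_1$ are pairwise marginally dependent. Each leg node is within $h$ dependence steps of its own $C_1$. So the span is at most $2h+2\le d$.

The skeleton is a tree. Two variables are dependent given $\mathbf S$ exactly when $\mathbf S$ contains all inner nodes of type $C$ on the path between them, and no other inner node.

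*Extra information.* We give the algorithm a *record* consisting of disjoint *strings*. A string is a run of consecutive blocks of one leg, listed outward with their labels. Each leg has one *attached* string, possibly empty, which is known to be its initial part. All other strings are *floating*, and their locations are not disclosed. The *known part* consists of the backbone and the attached strings.

The record starts empty and is unchanged by an answer "independent". After an answer "dependent", we disclose the labels of all blocks met by the path between the tested variables. On each leg, these blocks and all strings met by the path are merged into one string. The merged strings are attached if the path meets the known part, and floating otherwise.

If both tested variables lie in the known part, or in the same floating string, then the record determines the answer. We omit such tests.

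*Weights.* Give a record with $m$ blocks and $f$ floating strings the weight
$$\Phi=\Bigl(\frac32\Bigr)^{m}\Bigl(\frac L2\Bigr)^{f}\,\frac{(L-2m)!}{L!}.$$
Each floating string has at most $L/2$ possible locations. So the record is true of the random instance with probability at most $(2/3)^m\Phi$. Let $M=\lfloor L/16\rfloor$.

**Claim E.1** *Fix a record of weight $\Phi$ with $m<M$, and a test with conditioning set $\mathbf S$. The records that can follow the answer "dependent" have total weight at most $\kappa(w/L)\Phi$, for an absolute constant $\kappa$.*

*Proof.* An *item* is an existing floating string or a new block. The change in the record has one of two forms.

- (A) For one or both tested variables, the attached string of some leg is extended by a list of items, the last of which contains that variable.
- (B) A floating string is formed from a list of items whose first and last items contain the tested variables. The list may consist of one new block.

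Call an item *inner* if it contains no tested variable. The path passes through each inner new block, so its $C$-label is in $\mathbf S$ and its $P$-label is not.

Fix the form, the legs and the lists, leaving the new blocks unlabeled. Sum over the labelings compatible with the answer. The ratios of the factorials in the new and old weights add up to the probability that uniformly random undisclosed labels are compatible. We bound this probability as follows.

- Each undisclosed tested variable must fall into its prescribed block. This contributes a factor of at most $2/(L-2m-1)\le4/L$.
- Each inner new block contributes a further factor of at most $1/2$, because swapping its two labels destroys compatibility.

The other parts of the weight contribute $3/2$ for each new block, $2/L$ for each floating string used, and $L/2$ for the string created in form (B).

Consequently, each tested variable outside the known part contributes at most $6/L$. Each inner position of a list, summed over its possible items, contributes at most
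$$\frac32\cdot\frac12+f\cdot\frac2L\le\frac78,$$
since $f\le m<M$. Summing over the number of inner items gives a factor of at most 8 for each list.

With $x=48w/L$, form (A) therefore contributes at most $(2x+x^2)\Phi$. Form (B) contributes at most $(2\cdot8+1)(6/L)^2(L/2)\Phi$, counting the two orders of the tested variables and the single-block case. Both are $O(w/L)\Phi$, because $1\le w\le L$. ∎

*Conclusion.* Take the deterministic algorithm that makes at most $6T$ tests and succeeds with probability at least $1/2$. If its output has a tree as skeleton, let it also test each adjacent pair of that tree marginally. It now makes at most $\tau=6T+n$ tests, and on a successful run every block gets disclosed.

Consider the tree of histories of answers and records, stopping a branch once $m\ge M$. The initial weight is 1. At each test, the answer "independent" preserves the weight, and Claim E.1 bounds the weight of all other outcomes. So the leaves have total weight at most $(1+\kappa w/L)^\tau$.

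The probability of a history is at most the probability that its last record is true. Summing over the leaves with $m\ge M$ gives
$$\frac12\le\Bigl(\frac23\Bigr)^{M}e^{\kappa w\tau/L}.$$
Thus $6T+n=\Omega(L^2/w)=\Omega(nd)$. Since $d$ exceeds a large constant, $T=\Omega(nd)$. ∎
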